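# Noise to Whom? A Fourth-Root Law for the Differential Privacy of CKKS Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling a CKKS ciphertext in ring dimension $N$ adds noise of standard deviation $\Theta(N^{1/2})$ to each plaintext coefficient. Ogilvie proposed using the scheme's own noise to obtain Differential Privacy (DP). We ask how much privacy rescaling gives against the party who decrypts, who knows the secret key and sees every coefficient.

Up to logarithmic factors, the answer for uniform ternary keys is $N^{1/4}$. Smaller $l_1$ sensitivities are protected, while larger differences between scalar messages are detected using two ring multiplications and a threshold. If the ciphertext already carries Gaussian noise of width $1\le\sigma\le N^{1/2}$, the answer is the geometric mean of $\sigma$ and $N^{1/2}$. The proofs use no Central Limit heuristic, and do not treat the two rounding errors as independent.

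**Keywords:** Differential Privacy · Homomorphic Encryption · Rescaling

## 1 Introduction

Homomorphic Encryption (HE) hides data from the server that computes on it. Differential Privacy limits what the result reveals about any one record. The CKKS scheme [5] leaves noise in the decrypted result, and Ogilvie [18] asked whether this noise can provide Differential Privacy. Modelling it as Gaussian, she identified the dependence of its variance on the data as the main obstacle.

That analysis concerns an observer of the decoded output. However, a trusted decryptor could protect against this observer by adding noise after decryption. Noise inside the ciphertext matters most when the decryptor is the one we wish to protect against. This leads to our question: *how much of the noise in CKKS is noise to the key holder?*

We study the noise from rescaling, which is the natural candidate because its size does not depend on the message. It has the form $sU+V$, where $s$ is the secret key and $U,V$ are rounding errors with coefficients in $[-\frac12,\frac12]$. Each coefficient of $sU$ is a sum of about $2N/3$ independent terms, and is nearly Gaussian with variance $N/18$. One might therefore expect sensitivities of order $N^{1/2}$ to be protected.

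But the key holder can divide by $s$. The noise becomes $U+s^{-1}V$, which is uniform on a cube whose faces are blurred over a width of only about $N^{-1/2}$. Coordinates close to a face reveal far more about a shift than Gaussian coordinates would. The privacy then depends on the blur, that is, on the term $V$, which contributes almost nothing to the variance. We show that the two terms together protect sensitivity about $N^{1/4}$, and no more.

### 1.1 Contributions

Suppose the ciphertext already carries independent Gaussian noise of width $\sigma\in[0,\sqrt N]$, measured in units of the rescaled plaintext, and put $\nu=\max(1,\sigma)$. Theorem 4 determines the largest sensitivity protected against the key holder, for constant $\varepsilon\le1$ and up to powers of $\ln(N/\delta)$.

| | Gaussian model of [6,18] | This work | This work, $\sigma=0$ |
|---|---|---|---|
| Scalar messages, or $l_1$ sensitivity | $N^{1/2}$ | $\nu^{1/2}N^{1/4}$ | $N^{1/4}$ |
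| $l_2$ sensitivity, $\delta\le N^{-1/2}$ | $N^{1/2}$ | $\nu$ | $1$ |

Scalars placed in the constant coefficient are the encoding used in [18]. The first row also settles, for a final rescaling, the "discount" on added noise suggested in [18, Section 6]. To protect a sensitivity $t\in[N^{1/4},N^{1/2}]$, Gaussian noise of width about $t^2/\sqrt N$ is necessary and sufficient.

Our results are asymptotic. The logarithmic factors in the privacy bound are large, and it certifies nothing useful at $N=2^{16}$. We also do not reassess the experiments of [18], which accumulate many rescalings and release only decoded values.

### 1.2 Related Work

**Homomorphic Encryption.** The Gaussian model of CKKS noise is developed in [6]. Gao and Zheng [11] show that multiplications produce heavy-tailed noise, and Guo et al. [12] attack noise flooding that is calibrated to average-case estimates. Our effect appears even though the variance is estimated correctly and each coefficient is nearly Gaussian. Nguyen and Regev [17] used the shape of a parallelepiped to recover a key, whereas we use a known key to learn about the message.

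**Differential Privacy.** Dagan and Kur [7] design bounded noise whose density decays smoothly at the boundary. We cannot choose our noise, and the density of $U$ has jumps. That jumps make a location parameter easier to estimate is classical [13]. Our Theorem 1 is inspired by the variational formula for the Fisher information of a marginal [1].

**DP and HE.** The closest work is [18]. In [15,19], added noise protects the secret key from someone who sees decryptions. Kluczniak and Santato [14] obtain circuit privacy against the key holder by adding noise. Rescaling is used to erase earlier noise in [4], in the manner of the rounding argument of [2]. We know of no earlier determination of the privacy that rescaling noise itself gives against the key holder.

### 1.3 Paper Outline

Section 2 identifies the mechanism that rescaling implements. Section 3 proves a privacy bound and an attack for a fixed key, and Section 4 shows that they match for random ternary keys. Sections 5 and 6 conclude and list open questions. Two lemmas are proved in the appendices.

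## 2 Background

### 2.1 Basic Notation

Let $N$ be a sufficiently large power of two, and let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12)$. We put $L=\ln(N/\delta)$ and assume $L\le N^{1/20}$. The letters $c,C$ denote positive absolute constants, which may change between lines. *With high probability* means except with probability $O(Ne^{-2L})=O(\delta^2/N)$, which is below $\delta/2$.

We identify $\mathbb R[X]/(X^N+1)$ with $\mathbb R^N$ by coefficients, and write $\operatorname{avg}$ for the average over the roots $\zeta$ of $X^N+1$. Then
$$\|a\|_2^2=\operatorname{avg}|a(\zeta)|^2,\qquad \|ab\|_p\le\|a\|_1\|b\|_p,\qquad \|ab\|_\infty\le\|a\|_2\|b\|_2 .$$
A *key* is a nonzero $s\in\{-1,0,1\}^N$. It has a real inverse $s^{-1}$, because $X^N+1$ is irreducible over $\mathbb Q$. The matrix $S$ of multiplication by $s$ has operator norm $\|S\|=\max|s(\zeta)|$, and $S^T$ multiplies $a(\zeta)$ by $\overline{s(\zeta)}$. We write $P_F$ for the projection onto a set $F$ of coordinates, and $I=(-\frac12,\frac12)$.

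### 2.2 CKKS

A ciphertext is a pair $(c_0,c_1)$ of ring elements modulo $Q$. It decrypts to $c_0+c_1s$, and we call $c_1$ its *mask*. For $\Delta\mid Q$, rescaling returns $(\lfloor c_0/\Delta\rceil,\lfloor c_1/\Delta\rceil)$ modulo $Q/\Delta$. As in [18], we assume that plaintexts do not wrap around.

Our adversary holds an honestly generated key and receives the rescaled ciphertext. It does not see the input ciphertexts, which it could simply decrypt.

**Definition 1 (Rescaling Mechanism).** *Let $U$ be uniform on $I^N$, and let $G$ be an independent standard Gaussian vector. For $\theta\in\mathbb R^N$, set*
$$\mathcal M_s(\theta)=\lfloor\theta+\sigma G+sU\rceil=\theta+\sigma G+sU+V,$$
*where the second equality defines $V$.*

A nonsingular integer matrix preserves the uniform measure on $\mathbb R^N/\mathbb Z^N$. Hence $V$ is uniform on $I^N$ and independent of $G$. It need not be independent of $U$: when $\sigma=0$, it is a function of $U$.

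**Proposition 1.** *Suppose $(c_0,c_1)$ decrypts to the integer polynomial $\varphi=\Delta(\theta+\sigma G)+\mathsf e$, and $c_1$ is uniform and independent of $(G,\mathsf e)$. Then the rescaled ciphertext is within statistical distance*
$$\eta=\big(N\|S\|+N+\mathbb E\|\mathsf e\|_1\big)/\Delta$$
*of $(\mathcal M_s(\theta)-as,\ a)$, where $a$ is independent and uniform modulo $Q/\Delta$.*

*Proof.* Write $c_1/\Delta=a-U^\circ$ with $a=\lfloor c_1/\Delta\rceil$. Then $a$ is uniform, and $U^\circ$ is independent of $a$ and uniform on a grid of spacing $1/\Delta$ in the cube. The rescaled ciphertext has mask $a$ and decrypts to $\lfloor\varphi/\Delta+sU^\circ\rceil$.

We can write $U=U^\circ+\xi/\Delta$, where $\xi$ is independent and $\|\xi\|_\infty\le1$. Condition on $(G,\mathsf e,\xi)$. Since $s$ has a coefficient $\pm1$, each coefficient of $\varphi/\Delta+sU^\circ$ is uniform on $\Delta^{-1}\mathbb Z$ modulo 1. Adding $(s\xi-\mathsf e)/\Delta$ gives $\theta+\sigma G+sU$, and changes the $i$th rounding with probability at most $(|(s\xi-\mathsf e)_i|+1)/\Delta$. Sum over $i$ and use $\|s\xi\|_1\le N\|S\|$. ∎

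*Remark 1.* The mask is exactly uniform and independent when an independent fresh secret-key encryption is a summand of the ciphertext. For an arbitrary circuit, the server can instead add one public-key encryption of zero, whose noise is bounded by some $B_0$.

Indeed, under RLWE the new mask $c_1^*$ is pseudorandom even given $s$ and $\varphi$. The new ciphertext rescales to the same value as $(\varphi-c_1^*s,c_1^*)$, unless a coefficient of $\varphi-c_1^*s$ is within $B_0$ of a rounding boundary. This event can be tested efficiently, and has probability at most $N(2B_0+1)/\Delta$ for a uniform mask. So, as in [2], Proposition 1 holds against efficient adversaries after adding this term and a negligible one to $\eta$.

### 2.3 Differential Privacy

**Definition 2 (Hiding).** *The mechanism $\mathcal M_s$ $(\varepsilon,\delta)$-hides $x\in\mathbb R^N$ if, for all $\theta$, all $A\subseteq\mathbb Z^N$ and both signs,*
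$$\Pr[\mathcal M_s(\theta)\in A]\le e^\varepsilon\Pr[\mathcal M_s(\theta\pm x)\in A]+\delta .$$

If $\mathcal M_s$ hides $f(\mathcal D)-f(\mathcal D')$ for all neighboring databases, then $\mathcal M_s\circ f$ is $(\varepsilon,\delta)$-differentially private [8]. The $l_p$ sensitivity of $f$ is the largest $l_p$ norm of such a difference.

### 2.4 Notation Key

| Symbol | Meaning |
|---|---|
| $U,V$ | rounding errors of $c_1$ and $c_0$ |
| $\sigma$, $\nu$ | width of earlier Gaussian noise, and $\max(1,\sigma)$ |
| $\rho$ | $\nu^{1/2}N^{1/4}$ |
| $L$ | $\ln(N/\delta)$ |
| $B$ | $3\sqrt{NL}$, a typical bound on the operator norm of $S$ |
| $r(t)$ | $\frac14-t^2$ |

For $t\in I$, the value $r(t)$ is between half the distance from $t$ to the boundary of $I$ and that distance.

## 3 Differential Privacy Analysis

To hide a shift $x$, we explain it by changes in $U$, $V$ and $G$. Moving a rounding error should be expensive when it is close to the boundary. For $u,v\in I^N$, we therefore define the norm
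$$\|x\|_{u,v}^2=\min\Big\{\sum_i\frac{a_i^2}{r(u_i)^2}+\sum_i\frac{b_i^2}{r(v_i)^2}+\|d\|_2^2\ :\ sa+b+\sigma d=x\Big\}.\tag{1}$$

**Theorem 1.** *If $\Pr[\|x\|_{U,V}>c\varepsilon/L]\le\delta/2$ for every $\theta$, then $\mathcal M_s$ $(\varepsilon,\delta)$-hides $x$.*

*Proof.* We choose the minimizer in (1) from noisy hints about $U$ and $V$. For fixed hints, the resulting change is then a translation.

Let $\Lambda(t)=\ln\frac{1/2+t}{1/2-t}$. We have $\Lambda'=1/r$ and $|\Lambda''|\le1/r^2$, and $\ln r$ is 1-Lipschitz as a function of $\Lambda$. The hints are $\omega_i=\Lambda(U_i)+Z_i$ and $\omega_i'=\Lambda(V_i)+Z_i'$, where the $Z_i,Z'_i$ are independent centered Gaussians of variance $1/(4L)$.

Let $k(\cdot,t)$ be the density of a hint for $t\in I$, and let it be zero for $t\notin I$. With $\phi$ the density of $G$, the tuple $(\mathcal M_s(\theta),U,G,\omega,\omega')$ has density
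$$p_\theta(z,u,g,\omega,\omega')=\phi(g)\prod_ik(\omega_i,u_i)\,k(\omega'_i,v_i),\qquad v=z-\theta-su-\sigma g .$$
Let $(a,b,d)$ be the minimizer in (1) at $(\Lambda^{-1}(\omega),\Lambda^{-1}(\omega'))$, and put
$$q_t=p_{\theta+tx}(z,u-ta,g-td,\omega,\omega')=\phi(g-td)\prod_ik(\omega_i,u_i-ta_i)\,k(\omega_i',v_i-tb_i).$$
Since $(a,b,d)$ depends only on the hints, $q_t$ is a probability density whose $z$-marginal is the law of $\mathcal M_s(\theta+tx)$.

Set $\gamma=c\varepsilon/L$ and $T=4L/\varepsilon$. Under $q_0$, consider the event that

1. $\|x\|_{u,v}\le\gamma$;
2. all $|Z_i|,|Z_i'|\le1$;
3. $q_{-T}\le e^{2L}q_0$.

Using Markov's inequality for the third condition, this event fails with probability at most $\delta/2+(4N+1)e^{-2L}\le\delta$. It suffices to prove $q_0\le e^\varepsilon q_1$ on this event.

By the second condition, the hints determine each $r(u_i)$ and $r(v_i)$ within a factor $e$. So the cost of $(a,b,d)$ in (1), evaluated at $(u,v)$, is at most $e^4\gamma^2$. For small $c$ and $|t|\le T$, this gives $|ta_i|\le r(u_i)/2$. Hence $u_i-ta_i\in I$, $r(u_i-ta_i)\ge r(u_i)/2$ and $|\omega_i-\Lambda(u_i-ta_i)|\le2$. Therefore
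$$\frac{d^2}{dt^2}\ln k(\omega_i,u_i-ta_i)=-4La_i^2\big(\Lambda'^2-(\omega_i-\Lambda)\Lambda''\big)\ge-\frac{48La_i^2}{r(u_i)^2}.$$
The same holds for $v_i$ and $b_i$, and the Gaussian factor contributes $-\|d\|_2^2$.

Put $\mathcal L(t)=\ln(q_t/q_0)$ and $\mu^2=48e^4L\gamma^2$. We have shown that $\mathcal L(t)+\mu^2t^2/2$ is convex on $[-T,1]$. It vanishes at 0, so
$$-\mathcal L(1)\le\frac{\mathcal L(-T)}T+\frac{\mu^2(T+1)}2\le\frac\varepsilon2+192e^4c^2\varepsilon\le\varepsilon .$$
The same argument applies to $-x$. ∎

To use Theorem 1, we must handle the coordinates where $V$ is near the boundary, without assuming anything about how they relate to $U$. We use the following form of the restricted isometry property [20,10].

**Lemma 1.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $(A,\beta)$ be either $(S,B)$, where $\|S\|\le B$, or $((\zeta^{-j})_{j,\zeta},\sqrt N)$. Let $F$ contain each index independently with probability $p\in[2L/N,\frac12]$. With high probability,*
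$$\|P_FAP_E\|\le3\beta\sqrt p\qquad\text{for all }E\text{ with }|E|\le c_*pN/L^4 .$$

*Proof.* See Appendix A. ∎

Call a root $\zeta$ *weak* if $|s(\zeta)|^2\le N/L^7$. Call a key *regular* if $\|S\|\le B$ and at most $N/L^5$ roots are weak.

**Theorem 2.** *Let $s$ be regular. Then $\mathcal M_s$ $(\varepsilon,\delta)$-hides $x$ whenever some $a\in\mathbb R^N$ satisfies*
$$\sqrt{\frac B\nu}\,\|a\|_2+\frac{B\sqrt L}\nu\|a\|_\infty+\frac1\nu\|x-sa\|_2\le\frac{c\varepsilon}{L^{13}}.\tag{2}$$

*Proof.* Fix $\theta$. We first show that, with high probability,
$$\|y\|_{U,V}\le\kappa\|y\|_2/\nu\quad\text{for all }y,\qquad\text{where }\kappa=CL^{12}.\tag{3}$$
If $\sigma\ge1$, take $d=y/\sigma$ in (1). Otherwise $\nu=1$. Put $\tau=L^{-7}$, $p=\tau/(324L)$ and $p'=c_*p/(2L^4)$, and define
$$F=\{i:|V_i|>\tfrac{1-p}2\},\qquad F_0=\{i:|V_i|>\tfrac{1-1/18}2\},\qquad E=\{i:|U_i|>\tfrac{1-p'}2\}.$$
Each of these sets contains every index independently, with probability $p$, $1/18$ and $p'$ respectively, and $F\subseteq F_0$.

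By a Chernoff bound, $|E|\le2p'N$ with high probability. Apply Lemma 1 to $F$ with the matrix $S$, and to $F_0$ with the Fourier matrix and the set of weak roots. The lemma holds for all small sets simultaneously, so dependence between $E$ and $F$ is harmless. Taking adjoints, every $z$ supported on $F$ satisfies
$$\|P_ES^Tz\|_2^2\le\frac{\tau N}4\|z\|_2^2,\qquad\sum_{\zeta\text{ weak}}|z(\zeta)|^2\le\frac N2\|z\|_2^2 .$$
The second inequality gives $\|S^Tz\|_2^2\ge\tau N\|z\|_2^2/2$. Combined with the first, it gives $\|P_{E^c}S^Tz\|_2^2\ge\tau N\|z\|_2^2/4$. Thus $P_FSP_{E^c}$ maps onto $\mathbb R^F$, with a right inverse of norm at most $2/\sqrt{\tau N}$.

Given $y$, we can therefore find $a_0$ supported off $E$, with $\|a_0\|_2\le2\|y\|_2/\sqrt{\tau N}$, such that $b_0=y-sa_0$ is supported off $F$. It satisfies $\|b_0\|_2\le(1+6L^4)\|y\|_2$. We have $r(U_i)\ge p'/4$ off $E$ and $r(V_i)\ge p/4$ off $F$, so
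$$\|y\|_{U,V}\le\frac{4\|a_0\|_2}{p'}+\frac{4\|b_0\|_2}p\le C\Big(\frac{L^{31/2}}{\sqrt N}+L^{12}\Big)\|y\|_2 .$$
This proves (3).

Now put $w=\nu/B$ and $Y=\sum_ia_i^2/\max(r(U_i),w)^2$. Split $a=a'+a''$, where $a'$ keeps the coordinates with $r(U_i)\ge w$. By (1), $\|sa'\|_{U,V}\le\sqrt Y$. By (3), $\|sa''\|_{U,V}\le\kappa\|a''\|_2/w\le\kappa\sqrt Y$. Hence
$$\|x\|_{U,V}\le(1+\kappa)\sqrt Y+\kappa\|x-sa\|_2/\nu .$$

Since $\Pr[r(U_i)\le t]\le4t$, we have
$$\mathbb EY\le\|a\|_2^2\int_w^\infty 2t^{-3}\cdot4t\,dt=8\|a\|_2^2/w.$$
The summands of $Y$ are independent and lie in $[0,m]$, where $m=\|a\|_\infty^2/w^2$. For $a\ne0$ this gives $\mathbb Ee^{Y/m}\le e^{2\mathbb EY/m}$. So, except with probability $e^{-2L}$,
$$Y\le16\|a\|_2^2/w+2L\|a\|_\infty^2/w^2 .$$
With high probability, then, $\|x\|_{U,V}$ is at most $CL^{12}$ times the left side of (2). Theorem 1 completes the proof. ∎

We now turn to the attack. For $0<W\le\frac14$, let
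$$\psi_W(t)=\begin{cases}\frac12\operatorname{sgn}(t)&\text{if }|t|>\frac12-W,\\0&\text{otherwise.}\end{cases}$$
For $W>\frac14$, let $\psi_W(t)=t$. We apply $\psi_W$ to polynomials coefficientwise. If $|t|\le W\le\frac14$, then
$$\int_I\psi_W(u+t)\,du=t,\qquad\int_I\psi_W(u+t)^2\,du=W/2.\tag{4}$$
So thresholding preserves a small signal on average, and reduces the variance from $1/12$ to at most $W/2$. Here the signal will contain $s^{-1}V$, which depends on $U$. The next lemma limits this dependence.

**Lemma 2.** *If $m\in\mathbb Z^N$ and $0<\|m\|_1<1/\|s^{-1}\|_\infty$, then $\mathbb E[e^{2\pi i\langle m,U\rangle}\mid G,V]=0$.*

*Proof.* The vector $(S^{-1})^Tm$ is nonzero, and its entries have absolute value less than 1. So some column $y$ of $S^{-1}$ has $\langle m,y\rangle\notin\mathbb Z$. Translating $U$ by $y$ modulo 1 preserves the law of $(G,U)$. It leaves $V$ unchanged, since $Sy$ is an integer vector. It multiplies the character by $e^{2\pi i\langle m,y\rangle}\ne1$, so the conditional expectation must vanish. ∎

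**Theorem 3.** *Let $s$ be any key, let $\theta,x\in\mathbb R^N$, and let $W\ge\|s^{-1}x\|_\infty+3\nu\sqrt L\|s^{-1}\|_2$. Given $z=\mathcal M_s(\theta+x)$, compute*
$$\tilde x=s\cdot\psi_W\big(s^{-1}(z-\theta)\big).$$
*With high probability,*
$$\|\tilde x-x\|_\infty\le C\big(\nu\sqrt L+\sqrt{LNW}+LN\|s^{-1}\|_\infty\big).$$

*Proof.* Since $G$ and $V$ are independent, Hoeffding's lemma gives, for every fixed $y$,
$$\Pr\big[\langle y,\sigma G+V\rangle>3\nu\sqrt L\|y\|_2\big]\le e^{-3L}.\tag{5}$$
If $W>\frac14$, then $\tilde x-x=\sigma G+V+sU$, and the claim follows from (5) and Hoeffding's inequality. So assume $W\le\frac14$, and put $R=s^{-1}(x+\sigma G+V)$. Then
$$\tilde x-x=\sigma G+V+s\big(\psi_W(U+R)-R\big).$$
By (5), with high probability $\|\sigma G+V\|_\infty\le3\nu\sqrt L$ and $\|R\|_\infty\le W$. Condition on such a pair $(G,V)$.

Fix a row $(\beta_i)$ of $S$ or of $-S$, and let $f_i(u)=\beta_i\psi_W(u+R_i)$ for $u\in I$. Viewed on $\mathbb R/\mathbb Z$, each nonzero $f_i$ is half the difference of the indicators of two arcs.

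We use Selberg's polynomials [16, Chapter 1]. For every arc $J$ and integer $D\ge0$, there are trigonometric polynomials $P^-\le\mathbf 1_J\le P^+$ of degree at most $D$, with $\int P^\pm=|J|\pm\alpha$, where $\alpha=1/(D+1)$. The Fourier coefficients of the nonnegative function $P^+-P^-$ are bounded by $2\alpha$, so $P^+-P^-\le2\alpha(2D+1)\le4$. We thus obtain trigonometric polynomials $\Pi_i$ of degree at most $D$ with
$$0\le\Pi_i-f_i\le4,\qquad\int(\Pi_i-f_i)\le\alpha .$$
By (4), $\int f_i=\beta_iR_i$, $\int\Pi_i^2\le W+8\alpha$ and $|\Pi_i|\le5$. With $Z=\sum_i(\Pi_i(U_i)-\int\Pi_i)$, we have
$$\sum_i\beta_i\big(\psi_W(U_i+R_i)-R_i\big)\le Z+N\alpha .$$

Take $k=2\lceil L\rceil$ and $D=\lceil1/(k\|s^{-1}\|_\infty)\rceil-1$, so that $\alpha\le k\|s^{-1}\|_\infty$. Every frequency $m$ of $Z^k$ has $\|m\|_1\le kD<1/\|s^{-1}\|_\infty$. By Lemma 2, the conditional expectation of $Z^k$ is exactly what it would be for independent uniform $U_i$. The moment form of Bernstein's inequality therefore gives
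$$\mathbb E[Z^k\mid G,V]^{1/k}\le C\big(\sqrt{kN(W+8\alpha)}+k\big).$$
By Markov's inequality, $Z+N\alpha\le C(\sqrt{kNW}+k+N\alpha)$ except with probability $e^{-k}$. Finally, $N\|s^{-1}\|_\infty\ge1$ because $ss^{-1}=1$. A union bound over the $2N$ signed rows finishes the proof. ∎

A shift parallel to the key is easier still to detect.

**Proposition 2.** *Let $s$ be any key, $\delta\le N^{-1/2}$ and $W=3\nu\sqrt L\|s^{-1}\|_2$. Then $\mathcal M_s$ does not $(1,\delta)$-hide $x=3Ws$.*

*Proof.* Consider the event that the constant coefficient of $s^{-1}(z-\theta)$ exceeds $\frac12+W$. By (5), it has probability at most $e^{-3L}$ when $z=\mathcal M_s(\theta)$. When $z=\mathcal M_s(\theta+x)$, it occurs whenever $U_0>\frac12-W$, outside an event of probability $e^{-3L}$. Since $\|s^{-1}\|_2\ge1/\|s\|_2\ge N^{-1/2}$, its probability is then at least $3N^{-1/2}-e^{-3L}>e\cdot e^{-3L}+\delta$. ∎

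## 4 Case Study

We now take $s$ uniform on $\{-1,0,1\}^N$, as in [18]. Both Theorems 2 and 3 require an inverse of $s$ whose mass is spread over many coefficients. For Theorem 2 an approximate inverse is enough, which allows a much smaller failure probability.

### 4.1 Inverting the Key

**Lemma 3.**

*(a) With high probability, $s$ is regular and there is a real polynomial $h$ with*
$$\|h\|_2\le CL^{1/2}N^{-1/2},\qquad\|h\|_\infty\le CL^{5/4}N^{-3/4},\qquad\|1-sh\|_2\le CL^{3/4}N^{-1/4}.$$

*(b) With probability $1-O(1/\ln N)$, we have $\|s^{-1}\|_2\le LN^{-1/2}$ and $\|s^{-1}\|_\infty\le CL^{7/4}N^{-3/4}$.*

*Proof.* See Appendix B. ∎

### 4.2 The Fourth-Root Law

**Theorem 4.** *Let $0\le\sigma\le\sqrt N$, $\nu=\max(1,\sigma)$ and $\rho=\nu^{1/2}N^{1/4}$.*

1. *For all but a $\delta$ fraction of keys, $\mathcal M_s$ $(\varepsilon,\delta)$-hides every $x$ with*
$$\|x\|_1\le c\varepsilon\rho/L^{16}\qquad\text{or}\qquad\|x\|_2\le c\varepsilon\nu/L^{13}.$$
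2. *For all but an $O(1/\ln N)$ fraction of keys, and for every $\theta$ and every constant polynomial $t\ge CL^3\rho$, the key holder can distinguish $\mathcal M_s(\theta)$ from $\mathcal M_s(\theta+t)$ in $O(N\log N)$ arithmetic operations, with both error probabilities at most $\delta$.*
3. *For the keys in part 2, if $\delta\le N^{-1/2}$, then some $x$ with $\|x\|_2\le9L^{3/2}\nu$ is not $(1,\delta)$-hidden.*

*Proof.* For part 1, take a key as in Lemma 3(a) and put $a=hx$. The left side of (2) is at most
$$C\|x\|_1\Big(\frac{L^{3/4}}{\nu^{1/2}N^{1/4}}+\frac{L^{9/4}}{\nu N^{1/4}}+\frac{L^{3/4}}{\nu N^{1/4}}\Big)\le\frac{CL^{9/4}\|x\|_1}\rho,$$
so Theorem 2 gives the $l_1$ claim. For the $l_2$ claim, take $a=0$.

For part 2, take a key as in Lemma 3(b), and let $W=t\|s^{-1}\|_\infty+3\nu\sqrt L\|s^{-1}\|_2$. This choice is valid in Theorem 3 for both $x=0$ and $x=t$. Both $\nu$ and $N^{1/4}$ are at most $\rho$, so with high probability
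$$\|\tilde x-x\|_\infty\le C\Big(\sqrt{L^{11/4}\rho t}+L^{11/4}\rho\Big).$$
This is less than $t/2$ once $t$ exceeds a large enough multiple of $L^3\rho$. The test compares the constant coefficient of $\tilde x$ with $t/2$, and the ring operations are carried out by FFT.

Part 3 follows from Proposition 2 and $\|s\|_2\le\sqrt N$. ∎

Taking $\sigma=0$ gives a statement about ciphertexts in which the earlier noise may depend on the data in any way.

**Corollary 1.** *Suppose that on database $\mathcal D$, the ciphertext before the last rescaling decrypts to $\Delta f(\mathcal D)+\mathsf e_{\mathcal D}$, and has a uniform mask independent of $\mathsf e_{\mathcal D}$. Let $\eta=(N\|S\|+N+\sup_{\mathcal D}\mathbb E\|\mathsf e_{\mathcal D}\|_1)/\Delta$.*

- *For keys as in part 1, if $f$ has $l_1$ sensitivity at most $c\varepsilon N^{1/4}/L^{16}$, then the rescaled ciphertext is $(\varepsilon,\delta+4\eta)$-differentially private against the key holder.*
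- *For keys as in part 2, two databases whose results differ by a constant polynomial $t\ge CL^3N^{1/4}$ can be distinguished with both error probabilities at most $\delta+\eta$.*

*Proof.* Combine Proposition 1 with Theorem 4, using $1+e^\varepsilon\le4$. ∎

*Remark 2.* The exponent $1/4$ cannot be recovered by correcting the covariance in the Gaussian model. Under Gaussian noise of covariance $(SS^T+\mathrm{Id})/12$, a scalar shift $t$ has Mahalanobis length at most $\sqrt{12}\,t\|s^{-1}\|_2\le\sqrt{12}\,tL/\sqrt N$. That model still predicts the exponent $1/2$.

*Remark 3.* The following calculation is only an illustration, and is not used in any proof. Take $N=2^{16}$, $\sigma=0$ and $\|s\|_2^2=2N/3$, and suppose $\|s^{-1}\|_2^2\approx\ln N/\|s\|_2^2$. The coefficients of $s^{-1}V$ then have standard deviation about $0.0046$. Treating $U$ and $V$ as independent and taking $W=0.028$, equation (4) predicts that thresholding lowers the standard deviation of the noise from about 60 to about 25.

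## 5 Conclusion

Against the key holder, a rescaling costs about $\frac12\log_2N$ bits of precision in each coefficient, and protects about $\frac14\log_2N$ bits of a scalar message. The gap arises because division by the key exposes the boundary of the rounding error. For $l_2$ sensitivity in arbitrary directions and small $\delta$, the large term $sU$ improves privacy by at most logarithmic factors.

## 6 Further Work

**Concrete Parameters.** Most of the logarithmic loss comes from (3), where $\kappa=1$ suffices once $\sigma\ge1$. This case is the natural starting point for numerical privacy accounting.

**Several Rescalings.** A sum of several uniform errors has a continuous density. We therefore expect that a few rescalings of comparable weight restore the exponent $1/2$ for scalars, so that lazy rescaling would be less private than its variance suggests. We have not proved this.

**Partial Packing.** Theorem 4 determines the $l_2$ threshold for one coefficient and for all $N$ coefficients. The threshold for intermediate numbers of slots remains open.

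## A Proof of Lemma 1

We use the following case of [10, Theorem 12.32]. Let $Y_1,\dots,Y_m$, with $m\le5N$, be independent copies of a random $Y\in\mathbb C^N$ with $\mathbb EYY^*=\mathrm{Id}$ and $\|Y\|_\infty\le\sqrt2$. If $m\ge Ck\max(\ln^4N,\ln(1/\delta'))$, then with probability at least $1-\delta'$, every $y$ with at most $k$ nonzero entries satisfies
$$\sum_j|\langle Y_j,y\rangle|^2\le\tfrac32m\|y\|_2^2.$$

If $A=S$, let $A'$ have entries $A'_{\zeta,j}=\zeta^j\sqrt{(B^2-|s(\zeta)|^2)/N}$. In the Fourier case, let $A'$ be the $N\times N$ zero matrix. In both cases $A^*A+A'^*A'=\beta^2\,\mathrm{Id}$, and all entries of $A$ and $A'$ have modulus at most $\beta/\sqrt N$. A uniformly chosen one of their $2N$ rows, multiplied by $\sqrt{2N}/\beta$, therefore satisfies the hypotheses on $Y$.

Draw an infinite sequence of such rows, and an independent Poisson variable $n$ of mean $-2N\ln(1-p)\le4pN$. Each row occurs among the first $n$ draws independently with probability $p$. We may thus take $F$ to be the set of rows of $A$ that occur.

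Put $m=\lceil8pN\rceil\le9pN$. Then $\Pr[n>m]\le e^{-pN}\le e^{-2L}$. Apply the quoted result to the first $m$ draws, with $\delta'=e^{-2L}$ and $k=\lfloor c_*pN/L^4\rfloor$. With high probability, every $y$ with at most $k$ nonzero entries satisfies
$$\|P_FAy\|_2^2\le\frac{\beta^2}{2N}\cdot\frac32m\|y\|_2^2\le9p\beta^2\|y\|_2^2 .\qquad∎$$

## B Proof of Lemma 3

For $\lambda>0$, put $H_\lambda=\operatorname{avg}(\lambda+|s(\zeta)|^2)^{-1}$.

### B.1 Small Values

Up to sign and order, the powers $1,\zeta,\dots,\zeta^{N-1}$ are the points $e^{i\pi j/N}$ with $0\le j<N$. Also $|1+2\cos t|/3\le1-(1-\cos t)/3$. So the characteristic function of $s(\zeta)\in\mathbb R^2$, at a point with polar coordinates $(R,\alpha)$, has modulus at most $e^{-\Sigma/3}$, where
$$\Sigma=\sum_j\big(1-\cos(R\cos(\pi j/N-\alpha))\big).$$

For $R\le1$, we have $\Sigma\ge R^2N/6$. For $1\le R\le N/20$, note that $t\mapsto\cos(R\cos t)$ has period $\pi$ and variation at most $2R$ on a period. Its mean is the Bessel value $J_0(R)<0.77$. Comparing the sum with the integral gives $\Sigma\ge0.23N-2R\ge N/10$. Hence the modulus of the characteristic function has integral at most $C/N$ over the disc $R\le N/20$.

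Esseen's inequality [9] states that a random $Y\in\mathbb R^2$ satisfies $\Pr[|Y|\le t]\le Ct^2\int_{|\xi|\le1/t}|\mathbb Ee^{i\langle\xi,Y\rangle}|\,d\xi$. It follows that
$$\Pr[|s(\zeta)|^2\le t]\le Ct/N\qquad(t\ge1/N).\tag{6}$$
For $\lambda\ge1/N$, integration gives
$$\mathbb EH_\lambda=\int_0^\infty\frac{\Pr[|s(\zeta)|^2\le t]}{(\lambda+t)^2}\,dt\le\int_0^N\frac{C\,dt}{N(\lambda+t)}+\frac1N\le\frac{C\ln N}N.\tag{7}$$

### B.2 Concentration

Put $q=2L$, and write $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. Let $Y$ be a real function of $s$, and let $D_j(s)$ be the largest change in $Y$ obtainable by altering $s_j$. By [3, Theorem 2],
$$[Y-\mathbb EY]_q\le C\sqrt q\,\Big[\big(\textstyle\sum_jD_j^2\big)^{1/2}\Big]_q.\tag{8}$$
Suppose $Y=\operatorname{avg}f_\zeta(s(\zeta))$ for smooth functions $f_\zeta:\mathbb C\to\mathbb R$. Altering $s_j$ adds $t\zeta^j$ to every $s(\zeta)$, for a single real $t$ with $|t|\le2$. Taylor's theorem, with Parseval's identity applied to the linear terms, gives
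$$\sum_jD_j^2\le C\operatorname{avg}|\nabla f_\zeta(s(\zeta))|^2+CN\Big(\operatorname{avg}\sup_{|z-s(\zeta)|\le2}\|\nabla^2f_\zeta(z)\|\Big)^2.\tag{9}$$
For $\lambda\ge1$, the quantity $\lambda+|z|^2$ varies by at most a constant factor on each of these discs.

First take $f_\zeta(z)=(\lambda+|z|^2)^{-1}$. Its first and second derivatives are $O((\lambda+|z|^2)^{-3/2})$ and $O((\lambda+|z|^2)^{-2})$. So (9) is at most $C(H_\lambda+NH_\lambda^2)/\lambda^2$, and (8) gives
$$[H_\lambda]_q\le\mathbb EH_\lambda+\frac{C\sqrt{qN}}\lambda\Big(\sqrt{[H_\lambda]_q/N}+[H_\lambda]_q\Big).$$
Let $\lambda_0$ be a sufficiently large constant multiple of $\sqrt{LN}$. For $\lambda\ge\lambda_0$, the prefactor is at most $\frac14$. Rearranging and using (7),
$$[H_\lambda]_q\le CL/N\qquad(\lambda\ge\lambda_0).\tag{10}$$

Next define the real polynomial $h$ by $h(\zeta)=\overline{s(\zeta)}/(\lambda_0+|s(\zeta)|^2)$. Its coefficient $h_j$ corresponds to $f_\zeta(z)=\operatorname{Re}(\zeta^{-j}\bar z)/(\lambda_0+|z|^2)$. The first and second derivatives are now $O((\lambda_0+|z|^2)^{-1})$ and $O((\lambda_0+|z|^2)^{-3/2})$, so (9) is at most $C(H_{\lambda_0}+NH_{\lambda_0}^2)/\lambda_0$. The symmetry $s\mapsto-s$ gives $\mathbb Eh_j=0$. By (8) and (10),
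$$[h_j]_q\le C\sqrt{q/\lambda_0}\cdot L/\sqrt N\le CL^{5/4}N^{-3/4}.\tag{11}$$

### B.3 Completing the Proof

A variable $|Y|$ exceeds $e[Y]_q$ with probability at most $e^{-2L}$. By (10) and (11), with high probability $\|h\|_\infty\le CL^{5/4}N^{-3/4}$, and $H_\lambda\le CL/N$ for both $\lambda=\lambda_0$ and $\lambda=\lambda_1:=N/L^7\ge\lambda_0$. Parseval's identity gives
$$\|h\|_2^2\le H_{\lambda_0},\qquad\|1-sh\|_2^2\le\lambda_0H_{\lambda_0},$$
which are the other two bounds on $h$. The number of weak roots is at most $2\lambda_1NH_{\lambda_1}\le CN/L^6\le N/L^5$. Hoeffding's inequality, applied to the real and imaginary parts of each $s(\zeta)$, gives $\|S\|\le B$ with high probability. This proves (a).

For (b), take $\lambda=1/\ln N$. By (6) and a union bound, every $|s(\zeta)|^2$ exceeds $\lambda$, except with probability $O(1/\ln N)$. In that case $\|s^{-1}\|_2^2\le2H_\lambda$. By (7) and Markov's inequality, $2H_\lambda\le(\ln N)^2/N$ except with probability $O(1/\ln N)$. Finally, $s^{-1}=h+s^{-1}(1-sh)$, so on the event in (a),
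$$\|s^{-1}\|_\infty\le\|h\|_\infty+\|s^{-1}\|_2\|1-sh\|_2\le CL^{7/4}N^{-3/4}.\qquad∎$$
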